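# A Performance Gradual Guarantee for Gradual Verification with Recursive Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound gradual verifiers check a recursive predicate, or pass its permissions to a callee, by traversing the structure it describes. Omitting one proof step can therefore make a linear-time program quadratic. We give a run-time system that implements the semantics of Zimmerman, DiVincenzo and Aldrich exactly, exclusion frames included, by folding and unfolding predicates on demand.

Our main theorem is a performance version of the gradual guarantee. Suppose that a fully verified program runs for $T$ steps, counting its proof steps and the execution of its lemmas. Weaken it by replacing any parts of its specifications, and any of its ghost statements, by `?`. Assume that the verifier accepts the result, and that imprecision in a precondition is always matched in the postcondition. Then the weakened program passes all its checks and runs in expected $O(T)$ time on a word RAM. The predicates are arbitrary, and the run-time system never sees the full proof.

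If the definitions of list-segment predicates are kept, omitted lemma calls that only regroup segments can be counted as single steps, at the price of a logarithmic factor. We also prove that checking segments requires logarithmic overhead in general, and that constant overhead for all binary-tree checks would give a much faster clique algorithm.

## 1 Introduction

Gradual verification lets a programmer leave parts of a specification unknown. The verifier proves what it can and checks the remainder at run time [Bader et al. 2018]. Wise et al. [2020] extended the idea to recursive heap predicates, and DiVincenzo et al. [2022] implemented it in Gradual C0. Zimmerman, DiVincenzo and Aldrich [2024], henceforth ZDA, formalized that tool and proved a corrected version sound.

The method is useful only if partially specified programs run at a tolerable speed. At present they need not. A predicate check walks the entire structure, and so does the construction of a callee's permission set. ZDA's correction adds a third such computation, the *exclusion frame*, whose implementation they leave open. Static reasoning removes some traversals, but one traversal in a frequently executed position changes the program's asymptotic cost. Gradual typing has a similar problem, since intermediate configurations can be far slower than either extreme [Takikawa et al. 2016].

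We show that this slowdown is avoidable. Our starting point is the mismatch that caused the bug ZDA found. Their verifier treats predicates *isorecursively*, as packages that are explicitly folded and unfolded. Their run-time semantics treats predicates *equirecursively*, as complete unfoldings, and ignores `fold` and `unfold`. We implement the equirecursive semantics with an isorecursive data structure. It folds an instance when a check needs it, and unfolds it when something inside is needed separately.

Separation makes this lazy policy optimal. Every instance that our system folds must be folded at that moment in *any* isorecursive account of the run. Every instance that it unfolds must be absent from any such account. It therefore never does more folding than a static proof would, including a proof that has not yet been written.

Our results are as follows, in the cost model of §2.3.

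- **An exact run-time system** for all programs in ZDA's language. Its folding work equals that of the best schedule of folds chosen with knowledge of the whole run (Theorems 1 and 2).
- **A performance gradual guarantee.** Every accepted weakening of a verified program, with balanced contracts, passes its checks and runs within a constant factor of the fully specified program, ghost code included (Theorem 3). Without balance, even the ordinary dynamic gradual guarantee fails (§5.2).
- **Free segment lemmas at logarithmic cost**, provided the segment predicates are not weakened (Theorem 4).
- **Lower bounds for arbitrary runs.** There is an unconditional logarithmic bound for segments, and a reduction from clique detection for trees (Theorems 5 and 6).

Proofs are in the appendices. Those that involve the static verifier use ZDA's soundness results, which are listed in Appendix A.

## 2 GVL_C0

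### 2.1 Definition

ZDA's language GVL_C0 has allocation, assignment to variables and fields, conditionals, loops, methods, `assert`, `fold` and `unfold`. Its formulas are

$$\phi ::= e \mid \mathtt{acc}(e.f) \mid p(\bar e) \mid \phi * \phi \mid \mathtt{if}\ e\ \mathtt{then}\ \phi\ \mathtt{else}\ \phi, \qquad \tilde\phi ::= \phi \mid\ ? * \phi .$$

A *location* is a pair of an object and a field. A formula is asserted in a heap $H$, an environment and a permission set $\alpha$ of locations.

- The formula $\mathtt{acc}(e.f)$ holds if the location is in $\alpha$.
- A separating conjunction holds if its conjuncts hold in disjoint subsets of $\alpha$.
- A predicate instance holds if its body does. This definition is inductive.
- An *imprecise* formula $? * \phi$ holds if $\phi$ holds and every location read in its complete unfolding is in $\alpha$.

The *exact footprint* of a formula consists of all locations read, or named by `acc`, in its complete unfolding. A precise formula is *self-framed* if its own reads lie in $\alpha$ whenever it holds in $\alpha$. Contracts, invariants and predicate bodies must be *specifications*, meaning that they are imprecise or self-framed. A formula is *completely precise* if no `?` is reachable from it through predicate definitions.

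Execution maintains a stack of frames with disjoint permission sets. A call or loop iteration asserts the precondition or invariant and pushes a frame. If that specification is completely precise, the new frame receives its exact footprint. Otherwise it receives everything except an exclusion frame $\hat\alpha$.

On exit, the postcondition or invariant is asserted. If it is completely precise, only its exact footprint is returned. Otherwise all of the frame's permissions are returned.

### 2.2 Guards and checked runs

The verifier describes each frame by a symbolic state, whose *chunks* denote locations and predicate instances. For each step it computes a *guard* $(\mathcal R,\Theta)$.

The set $\mathcal R$ contains the run-time checks. These are boolean conditions, field permissions, predicate instances, separation conditions, and the static failure $\bot$. The set $\Theta$ is empty unless the step consumes a precondition or invariant that is not completely precise. In that case $\Theta$ lists the chunks that remain, and $\hat\alpha$ is their combined footprint.

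The *checked run* of a program repeatedly tests $\mathcal R$ and takes a step with exclusion frame $\hat\alpha$. It stops if a check fails. Symbolic states accompany the run as in ZDA's proof of preservation.

A well-formed program is *accepted* if no guard with a satisfiable path condition contains $\bot$. It is *verified* if it contains no `?` and all such guards have $\mathcal R=\emptyset$.

### 2.3 Cost model

We use a word RAM in which every value and reference fits in $O(1)$ words. Constants may depend on the program text.

Guards are computed at compile time. We assume that their size is bounded in terms of the program, and that compiled code supplies the concrete values they mention in constant time. For a predicate instance, this supplies only its name and arguments. Determining its truth and its footprint is charged to the run-time system, which we call the *monitor*.

Our monitor uses randomness only for hashing [Dietzfelbinger et al. 1994] and never errs. Search trees give a deterministic version with an extra logarithmic factor.

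## 3 Lazy folding

### 3.1 Representation

- A *resource* is an allocated location or a predicate *instance* $p(\bar v)$ with concrete arguments.

- A *bundle* is a list of resources, its *entries*, together with a set of locations, its *reads*. We obtain the bundle of a formula by following its conditionals without expanding predicates. The `acc` and predicate atoms give the entries, and the evaluated expressions give the reads. The result is the special bundle `false` if a boolean conjunct is false or evaluation is undefined. We write $B(I)$ for the bundle of the body of an instance $I$ in the current heap.

- *Validity* and *footprints* are defined inductively. A location $\ell$ is valid, with $\mathrm{fp}(\ell)=\{\ell\}$. A bundle other than `false` is valid if its entries are valid and have pairwise disjoint footprints. Its footprint is the union of these footprints and its reads. An instance $I$ has the validity and footprint of $B(I)$. A valid instance with empty footprint is *pure*.

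- The *parts* of a valid bundle are its non-pure entries, together with the reads that lie in no entry's footprint. The parts of $I$ are those of $B(I)$. The footprints of the parts partition the footprint of the whole. Thus a valid non-pure instance is the root of a tree of parts whose leaves form its footprint.

- A *peek* is a read that lies in the footprint of an instance entry. Its *depth* is its distance from that entry in the tree of parts. The *weight* $w(B)$ is one plus the sum of the depths of the peeks of $B$, and $w(I)=w(B(I))$. A body that reads only fields it names with `acc` has weight 1.

**Definition 1.** A *folding* of a heap is a finite set $W$ of valid instances such that

1. every instance entry of a member is a member, and
2. no resource is a part of two different members.

A resource is *exposed* in $W$ if it is a location or a member, and is a part of no member. The folding *serves* a valid bundle if all entries and parts of the bundle are exposed.

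The locations and the non-pure members of a folding form a forest under the part relation. We call its exposed nodes *roots*. Different roots have disjoint footprints.

### 3.2 Issuing requests

The program communicates with the monitor through *requests*. A request with bundle $B$ is *satisfied* if $B$ is valid and $\mathrm{fp}(B)$ is contained in the top frame's permission set $\alpha$. A satisfied request has the following effect.

| Request | Effect |
|---|---|
| `check(B)` | None. |
| `write(ℓ,v)` | Update the heap. The bundle has the single entry $\ell$. |
| `alloc` | Add fresh locations to $\alpha$. The bundle is empty. |
| `give(B)` | Move $\mathrm{fp}(B)$ to a new frame. |
| `keep(B)` | Move $\alpha\setminus\mathrm{fp}(B)$ to a new frame. |
| `return(B)` | Pop the frame, passing $\mathrm{fp}(B)$ to the frame below. |
| `merge` | Pop the frame, passing all of $\alpha$. The bundle is empty. |

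A step with guard $(\mathcal R,\Theta)$ is executed in three stages.

1. Issue `check` for each location read by the statement's expressions and for each field permission in $\mathcal R$. Test the boolean conditions in $\mathcal R$, and abort on $\bot$.
2. If the guard consumes a formula, issue `check(B)` for its bundle $B$. For `fold`, this formula is the predicate's body. For `unfold`, the bundle has the instance as its only entry.
3. Issue any `write` or `alloc`. To enter a frame, issue `give(B)` if the specification is completely precise, and `keep(B_Θ)` otherwise. To leave a frame, issue `return(B)` if the specification is completely precise, and `merge` otherwise.

Here $B_\Theta$ has the instances in $\Theta$ as its entries and the locations in $\Theta$ as its reads. Each step issues $O(1)$ requests of bounded size.

### 3.3 Taking resources

The monitor maintains a folding $C$, called the *cache*, which is initially empty. Members are stored in a hash table with their parts, and each part points to its parent.

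Some roots are kept in a doubly linked list $L$. A root appended to $L$ is stamped with the current value of a clock. Every frame has an integer *base*. A root is *available* if it is in $L$ and its stamp is at least the base of the top frame.

The following procedures remove a footprint from the available roots. The function `root` follows parent pointers.

```
gather(B):
  if B = false: abort
  P := []
  for each entry r of B:
    take(r); if r is not pure: add r to P
  for each read ℓ of B:
    if root(ℓ) ∉ P: take(ℓ); add ℓ to P
  return P

take(r):
  if r is an instance not in C:                   // a miss
    if r is pending: abort
    mark r pending; P := gather(B(r)); unmark r
    add r to C with parts P
  else if r is not pure:
    if root(r) is not available: abort
    for each proper ancestor J of r, top down:    // an eviction
      remove J from C and L; append its parts to L
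    remove r from L
```

A miss is an inferred `fold`, and an eviction is an inferred `unfold`.

### 3.4 Transferring permissions

Every request begins with $P:=\mathtt{gather}(B)$ and continues as follows.

- `check` appends $P$ to $L$. So does `write`, which then updates the heap.
- `alloc` appends the fresh locations to $L$.
- `give` increments the clock, pushes a frame whose base is the new time, and appends $P$.
- `keep` stores $P$ in the current frame and pushes a frame with the same base.
- `return` deletes the available roots from $L$, where they form a suffix. It then pops the frame and appends $P$.
- `merge` pops the frame.

After a pop, any roots stored in the resumed frame are moved to the end of $L$. The clock and the first base start at zero.

An exclusion frame is thus represented by a bounded number of stored roots, however large its footprint is.

### 3.5 Example

```
predicate list(Node x) =
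  if x == null then true else acc(x.next) * list(x.next)

Node push(Node h) requires list(h) ensures list(result)
{ n = alloc(Node); n.next = h; fold list(n); result = n; }
```

Suppose that the programmer has not yet written the `fold` and has marked that point as imprecise. The verifier then emits a check of `list(result)`. With traversal, building a list by $k$ calls takes $\Theta(k^2)$ time.

In our monitor, the call moves the single root `list(h)` to the callee. The postcondition causes one miss, on `list(n)`. Its entries `n.next` and `list(h)` are both available roots, so the miss costs $O(1)$. The $k$ calls take $O(k)$ time.

## 4 Exactness and optimality

**Theorem 1 (Exactness).** *For every well-formed GVL_C0 program, the monitor performs exactly the steps of the checked run and represents the same permission sets. If the checked run stops at a failed check, the monitor does not complete that step. It aborts, except that it may diverge if the request reaches infinitely many distinct instances.*

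To measure cost, we compare the monitor with all possible placements of folds.

**Definition 2.** Let requests $1,\dots,N$ have bundles $B_t$ and be issued in heaps $H_t$. A *schedule* is a sequence $W_1,\dots,W_N$ in which $W_t$ is a folding of $H_t$ that serves $B_t$. With $W_0=\emptyset$, and weights at time $t$ taken in $H_t$, its *cost* is

$$\sum_{t=1}^N\ \sum_{I\in W_t\setminus W_{t-1}} w(I).$$

A schedule may depend on the entire run. Without peeks, its cost is the number of folds it performs.

**Theorem 2 (Optimality).** *Consider $N$ requests of bounded size, all satisfied. The total weight of the monitor's misses equals the minimum cost $G$ of a schedule. The monitor's expected running time is $O\big(G+\sum_t w(B_t)\big)$.*

This theorem concerns a single run and does not require a verifiable program. For a faulty program, it bounds the time taken to reach the first failing request.

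## 5 The performance gradual guarantee

### 5.1 Weakening programs

A statement is *ghost* if neither it nor its callees allocate or write a field, and it does not assign the enclosing method's `result`. Folds, unfolds, assertions and lemma calls are typical examples. A *hole* is the statement `fold hole()`, where `hole() = ? * true`. It is the statement form of `?`.

**Definition 3.** A program $\Pi'$ is a *weakening* of a precise program $\Pi$ if it is obtained by any number of the following changes.

1. Replace a precondition, postcondition, invariant or predicate body $\phi$ by $?*\phi'$. Here $\phi'$ results from replacing any subformulas of $\phi$ by `true`. Expressions are kept or dropped whole.
2. Replace subformulas of an asserted formula by `true` in the same way.
3. Replace a ghost statement by a hole, provided that the variables it assigns are unused in $\Pi'$.

If every precondition and invariant of $\Pi'$ is either imprecise or completely precise, `skip` may be used in place of a hole.

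The weakening is *balanced* if every method whose precondition is not completely precise has a postcondition that is not completely precise.

A run of $\Pi'$ is matched with the run of $\Pi$ step by step, except that a hole or its `skip` is matched with the whole execution of the omitted statement.

**Theorem 3 (Performance gradual guarantee).** *Let $\Pi$ be verified, and let $\Pi'$ be an accepted, balanced weakening of $\Pi$. For every $T$, the portion of the run of $\Pi'$ that matches the first $T$ steps of $\Pi$ passes all its checks. The monitor executes that portion in expected $O(T)$ time. In particular, if $\Pi$ terminates in $T$ steps, ghost steps included, then $\Pi'$ terminates successfully in expected $O(T)$ time.*

The monitor is given only $\Pi'$. The bound therefore holds for every verified program that $\Pi'$ weakens. No restriction is placed on the shapes or data constraints that the predicates describe.

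### 5.2 Unbalanced contracts

ZDA expect their system to satisfy the gradual guarantee, but leave this unproved. Its dynamic half fails without balance. The following program is verified.

```
predicate p() = true
int m() requires p() ensures true { result = 0; }

c = alloc(Cell); fold p(); r = m(); c.value = 1;
```

Weaken the body of `p` to `? * true`. The program remains well-formed, because ZDA require an imprecise postcondition only when the precondition is *syntactically* imprecise. It is also accepted.

The `fold` now clears the symbolic heap, so the call has an empty exclusion frame. Method `m` receives the permission for `c.value`, and its postcondition returns nothing. The check at the final assignment fails. Balance is the version of ZDA's requirement that also looks inside predicates.

## 6 Erasing segment lemmas

Theorem 3 counts the steps taken by lemmas. A common expensive lemma joins two list segments by walking the first. We now remove this cost.

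A *segment predicate* has the form

$$p(x,\bar u,y,\bar z)=\mathtt{if}\ x==y\ \mathtt{then}\ e_0\ \mathtt{else}\ \mathtt{acc}(x.f)*\phi*p(x.f,\bar e,y,\bar z).$$

We require that $e_0$ reads no field, and that $\phi$ and $\bar e$ mention only the variables $x,\bar u$. Every field read in $\phi$ or $\bar e$ must have its `acc` as a top-level conjunct of $\mathtt{acc}(x.f)*\phi$. Plain, sorted and doubly linked segments can be written this way, and $\phi$ may contain other predicates.

A *cell* is an auxiliary instance $p^\circ(x,\bar u)$ with body $\mathtt{acc}(x.f)*\phi$. Its *successor* is $p^\circ(x.f,\bar e)$. The *flat bundle* of a segment instance has no reads. Its entries are the successive cells from $p^\circ(x,\bar u)$, stopping before the first whose first argument is $y$. The flat bundle is `false` if that point is never reached or $e_0$ fails there.

A *flat schedule* is a schedule defined using flat bundles for segment instances. The *links* of a folding are the pairs of consecutive cells in its segments. The cost of a flat schedule also charges one for each link present at time $t$ and absent at time $t-1$. Joining or splitting segments then costs $O(1)$.

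An omitted call is *regrouping* if each instance entry of its postcondition is either an entry of its precondition, or a segment whose cells all belong to segment entries of its precondition.

**Theorem 4 (Segments).** *There is a monitor, exact in the sense of Theorem 1, with the following bounds.*

*(a) If $N\ge2$ satisfied requests of bounded size have a flat schedule of cost $G$, its expected time is $O\big((G+\sum_t w(B_t))\log N\big)$.*

*(b) Under the hypotheses of Theorem 3, suppose that $\Pi'$ leaves the definitions of segment predicates unchanged. Its expected time is then $O(T_0\log T_0)$, where $T_0\geq 2$ counts the steps of $\Pi$ with each omitted regrouping call counted once.*

## 7 Limits of run-time checking

Some hypothesis such as that of Theorem 3 is necessary. In this section, an *exact monitor* is any online algorithm that completes a request if and only if it is satisfied. It may use zero-error randomization, and its words have $\Theta(\log N)$ bits. Both results use only allocations, writes and assertions of one fixed precise predicate.

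**Theorem 5.** *Let*

`seg(x,y) = if x == y then true else acc(x.next) * seg(x.next,y)`.

*For infinitely many $N$, every exact monitor takes expected time $\Omega(N\log N)$ on some sequence of $N$ satisfied requests that has no peeks and has a flat schedule of cost $O(N)$.*

Hence Theorem 4(a) is tight, and no monitor has constant overhead on all runs. Branching predicates appear to be much harder when the heap contains sharing.

**Theorem 6.** *Let*

`tree(x) = if x == null then true else acc(x.l) * acc(x.r) * tree(x.l) * tree(x.r)`.

*Suppose that an exact monitor serves every sequence of $N$ satisfied requests in expected time $O(N^c)$, where $c\ge1$. Then, for every fixed $r\ge2$, a $2r$-clique in an $n$-vertex graph can be detected with bounded error in time $O(n^{c(r+1)})$.*

Any $c<4/3$ would give a $k$-clique exponent below $2k/3$ for large even $k$. This would beat the algorithm of Nešetřil and Poljak [1985] even if the matrix multiplication exponent were 2.

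## 8 Future work

Our bounds are asymptotic, and we have not implemented the monitor. It instruments precise methods too, whereas Gradual C0 can avoid tracking permissions in them. Combining the two approaches is a natural next step. The monitor also retains pure instances and discarded trees, so an implementation would need to collect them.

Theorem 3 assumes that the weakening is accepted and does not address the static gradual guarantee. Pure functions and quantified formulas are outside our language. It also remains open which lemmas, beyond those of §6, can be erased at polylogarithmic cost.

## 9 Related work

Wise et al. [2020] prove a gradual guarantee for a system that checks every assertion dynamically. DiVincenzo et al. [2022] remove checks using static information and measure performance over many partial specifications. Our weakenings follow the spirit of that experiment. Torek et al. [2026] extend ZDA's soundness proof to unfolding expressions and pure functions. We know of no earlier constant-factor time bound for gradual verification with recursive heap predicates.

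Run-time checking of separation logic and related logics has been developed by Perry et al. [2006], Nguyen et al. [2008], Agten et al. [2015] and Banerjee et al. [2025]. The closest work avoids repeated traversals. DITTO [Shankar and Bodík 2007] memoizes recursive invariant checks and revisits those affected by writes. Tsai et al. [2015] use a static shape analysis to cut dynamic validation short. Gyori et al. [2017] obtain constant-time checks for a class of assertions about lists. Findler et al. [2007] preserve asymptotic cost for immutable structures by delaying contract checks. Caching checks is therefore not a new idea. Our contribution is its optimality for arbitrary separating predicates with ownership transfer, and the resulting bound in terms of an unseen static proof.

Summers and Drossopoulou [2013] relate isorecursive and equirecursive semantics. Prusti infers folds and unfolds statically from Rust's types [Astrauskas et al. 2019]. The comparison with an offline optimum follows competitive analysis [Sleator and Tarjan 1985]. The proof of Theorem 5 adapts the permutation construction, information-transfer argument and separators of Pătrașcu and Demaine [2006]. The graph in Theorem 6 is modeled on the clique-to-cycle reduction of Lincoln et al. [2018].

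## 10 Conclusion

A static proof determines where predicates are folded during a run, and lazy folding does at least as well without seeing the proof. As a result, accepted and balanced weakenings of a verified program can be checked soundly within a constant factor of that program's running time, ghost code included. The same mechanism implements exclusion frames. For arbitrary runs, constant overhead is impossible.

## Appendix A: Facts about the verifier

We use four results of ZDA, numbered as in their extended version.

**Z1** (Lemmas 4 and 9). If a specification holds in $\alpha$, its exact footprint is contained in $\alpha$. Assertions are monotone in $\alpha$.

**Z2** (Theorems 1–3 and the definition of valid states). If a guard's checks hold, the step is possible. Throughout a checked run, the chunks of each frame satisfy three conditions:

- Field chunks denote owned locations and record their values.
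- Predicate chunks denote instances that hold in the frame's permission set.
- Chunks have pairwise disjoint footprints, except for *optimistic* field chunks, which occur only in imprecise states.

The symbolic state of a suspended frame is the one left after consuming the precondition or invariant.

**Z3** (Lemmas 26, 28 and 29). The result of symbolic evaluation denotes the concrete value. If the emitted checks hold, the expression reads only owned locations.

**Z4** (Lemmas 43–45). If the checks emitted by consuming a formula hold, so does the formula. The remaining chunks satisfy the conditions of Z2 even after the footprints of the formula's entries are removed from the permission set.

The next facts are read directly from ZDA's rules, using Z3. Let $D$ be the set of resources denoted by the current chunks. An evaluation *touches* the location of every field subexpression it visits. These include all concrete reads.

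**Z5.** Evaluation emits permission checks, and adds optimistic chunks, only for touched locations. If it emits no check, all touched locations are in $D$.

**Z6.** Consuming a formula adds no chunks. Apart from $\bot$, its checks concern touched locations, boolean conjuncts, entries, or the separation of disjoint sublists of the entries. If it emits no check, all entries and touched locations are in $D$. Consuming an imprecise formula removes all chunks. Consuming a precise formula in a precise state removes only chunks that denote entries.

**Z7.** Producing a formula adds chunks for its entries. Apart from evaluating expressions, steps change the chunks as follows.

| Step | Change |
|---|---|
| Allocation | Add the new locations. |
| Field write | Consume the location, then add it. |
| `fold` | Consume the body, then add the instance. |
| `unfold` | Consume the instance, then produce the body. |
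| Frame entry | Consume in the old frame, and produce into an empty new frame. |
| Frame exit | The guard consumes in the top frame. Produce into the resumed frame. |
| Loop with false condition | Consume the invariant, then produce it. |
| Other steps, including `assert` | None. |

A loop's guard evaluates its condition after consuming and producing the invariant.

## Appendix B: Exactness

Locations have *height* zero. The height of a valid instance is the least positive integer exceeding the heights of all its entries.

**Lemma 1 (Bundles and assertions).**

*(a) A specification holds in $\alpha$ if and only if its bundle $B$ is valid and $\mathrm{fp}(B)\subseteq\alpha$. In that case $\mathrm{fp}(B)$ is its exact footprint.*

*(b) If a precise self-framed formula has a valid bundle, each of its reads lies in the footprint of an entry.*

*Proof.* We first show the following for any formula that holds in $\alpha$. Its bundle is not `false`. Its entries are valid and have disjoint footprints inside $\alpha$. These footprints and its reads together form its exact footprint.

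Use induction on the derivation. For a conjunction, disjointness follows from the disjoint permission sets of the premises. For a predicate instance, the body is a specification, so Z1 places its whole footprint inside $\alpha$. The other cases are immediate. Applying Z1 to the original specification gives the forward direction of (a).

For the converse, use induction on the greatest height of an entry. Each entry holds in its own footprint. By the rule for conjunction, the precise portion of the formula holds in the union of those footprints. Self-framing now gives (b). By monotonicity, the precise portion holds in $\alpha$. Every read in its complete unfolding lies in $\mathrm{fp}(B)\subseteq\alpha$, which is the additional premise for an imprecise formula. ∎

**Lemma 2 (Locality).** *Changing the heap outside the footprint of a valid instance preserves its validity, bundle, parts and weight. In particular, a folding remains a folding after an allocation or a write to an exposed location.*

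*Proof.* Evaluation of the body reads only locations in the footprint, so the bundle is unchanged. Apply induction on height to its entries. Fresh and exposed locations lie in no member's footprint. ∎

**Lemma 3 (Requests implement steps).** *In a state of a checked run, stages 1 and 2 of §3.2 succeed if and only if the guard's checks hold. If they do, the request of stage 3 is satisfied and has the effect prescribed by the semantics.*

*Proof.* Suppose that the two stages succeed. Stage 1 establishes the boolean and field checks and excludes $\bot$. By Z6, the remaining checks concern the entries of $B$ and their separation. They follow from stage 2 and Lemma 1.

Conversely, if the checks hold, Z3 gives stage 1. Stage 2 follows from Z4 and Lemma 1.

By Z4, the instances in $\Theta$ are valid and disjoint, and all resources in $\Theta$ are owned. Thus $B_\Theta$ is valid, with footprint $\hat\alpha\subseteq\alpha$. Any other bundle in stage 3 is empty or has already been checked. The step exists by Z2, and its effect is the one listed in §3.2. ∎

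**Lemma 4 (Taking and gathering).** *Let $C$ be a folding, and let $\beta$ be the union of the footprints of the available roots. Let $X$ be the argument of a call to `take` or `gather`.*

*(a) If the call returns, then $X$ is valid and $\mathrm{fp}(X)\subseteq\beta$. Afterwards $C$ is a folding, the available footprint is $\beta\setminus\mathrm{fp}(X)$, and trees that were unavailable are unchanged. After `take(r)`, the resource $r$ is a pure member or a root outside $L$. A call `gather(B)` returns the parts of $B$ as roots outside $L$, and $C$ then serves $B$.*

*(b) If nothing is pending, $X$ is valid and $\mathrm{fp}(X)\subseteq\beta$, then the call returns.*

*Proof.* We prove (a) by induction on the tree of calls.

**Case 1: `take(r)` without a miss.** A pure member needs no work. Otherwise $r$ lies under an available root, so it is valid and its footprint is in $\beta$. Each evicted instance is a root when it is evicted, and hence is an entry of no member. Removing it preserves both the folding and the available footprint. Finally $r$ is a root and is removed from $L$.

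**Case 2: `gather(B)`.** By induction, the entries are valid and their footprints are successively removed from $\beta$. They are therefore disjoint. Roots already taken are unavailable, so later calls leave them unchanged. For a read $\ell$, it follows that $\mathtt{root}(\ell)\in P$ exactly when $\ell$ lies in an entry's footprint. The other reads are the remaining parts, and they are taken.

**Case 3: a miss on $r$.** By induction, $B(r)$ is valid and its parts are roots. The nested calls cannot have added $r$, since it was pending. Adding $r$ above these roots preserves both conditions of Definition 1.

For (b), use induction on height, allowing pending instances whose height exceeds that of the resource being taken. The pending test cannot fail. A location or cached non-pure instance with footprint in $\beta$ lies under an available root, since different roots have disjoint footprints. In `gather`, the parts have disjoint footprints. By (a), each is still inside the available footprint when its turn comes. ∎

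*Proof of Theorem 1.* Let the frames have bases $b_1\le\dots\le b_k$, and put $b_{k+1}=\infty$. We maintain the following invariant between requests.

- The cache is a folding.
- Stamps are nondecreasing along $L$, and no stamp or base exceeds the clock.
- The set $\alpha_i$ is the combined footprint of the roots stored in frame $i$ and the roots in $L$ with stamps in $[b_i,b_{i+1})$.
- The top frame stores no roots.

The available footprint is therefore $\alpha_k$. By Lemma 4, the initial `gather` returns exactly when the request is satisfied.

After `give`, the new interval contains only $P$. After `keep`, the caller's interval is empty and its stored roots are $P$, so the callee has everything else. A `return` deletes the callee's remaining roots and appends $P$. A `merge` extends the caller's interval over the callee's. In both cases the caller regains its stored roots. The requests `check` and `alloc` only append roots belonging to the top frame. For `write`, the location is exposed after `gather`, so Lemma 2 applies.

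Thus each request has its specified effect and preserves the invariant. Lemma 3 gives agreement with the checked run.

Finally, the tree of calls is finitely branching. If a request diverges, that tree has an infinite branch, and the pending instances along it are distinct. ∎

## Appendix C: Optimality

**Lemma 5 (Misses and evictions).** *Let $(W_t)$ be any schedule. Every instance missed during request $t$ belongs to $W_t$. No instance evicted during request $t$ belongs to $W_t$.*

*Proof.* A missed instance is an entry of $B_t$ or of another missed instance. The first claim follows because $W_t$ serves $B_t$ and is closed under entries.

Suppose that `take(r)` evicts $J\in W_t$. The call came from `gather(B)`, where $B=B_t$ or $B=B(K)$ for a pending instance $K\in W_t$. The resource $r$ is not pure, so it is a part of $B$, as in Case 2 of Lemma 4.

Let $J'$ be the parent of $r$ in the cache when the call begins. It is $J$ or a descendant of $J$. Parts depend only on the heap, so closure under entries gives $J'\in W_t$.

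If $B=B_t$, this contradicts the fact that $r$ is exposed in $W_t$. Otherwise $r$ is a part of both $K$ and $J'$, so $K=J'$. But $J'$ is cached and $K$ is pending, which is again a contradiction. ∎

*Proof of Theorem 2.* Fix a schedule, an instance $I$, and a maximal interval of times $t$ with $I\in W_t$. By Lemma 5, $I$ is not evicted during this interval. It is therefore missed at most once during the interval, and it is never missed outside such intervals.

Within the interval, the heap changes only at fresh locations or at locations exposed in the current $W_t$. By Lemma 2, $w(I)$ is constant there. Charge the miss to the start of the interval. This shows that the total weight of the misses is at most the cost of the schedule.

Conversely, the caches obtained after each request's `gather` form a schedule, by Lemma 4. An instance enters the cache only through a miss, so the cost of this schedule is at most the total weight of the misses. Equality with $G$ follows.

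There are at most $G$ misses, hence at most $G$ evictions and $N+G$ calls to `gather`. Each performs $O(1)$ list and table operations, apart from recursive calls and walks to a root.

A walk in `take` is paid for by the evictions that follow it. A walk in `gather` either ends in $P$ or is repeated by `take`. If it ends in $P$, its length is zero or the depth of a peek, which is included in the bundle's weight. Finally, deletions from $L$ are paid for by earlier insertions. The total is $O(G+\sum_t w(B_t))$. ∎

## Appendix D: The gradual guarantee

Let $\Pi$ be verified. By Z2 its run is never stuck, and its symbolic states are all precise. In a state $\Gamma$ with $k$ frames, let $D_i$ be the set of resources denoted by the chunks of frame $i$. Let $W(\Gamma)$ consist of the instances reachable through entries from $\bigcup_i D_i$, including those in this union.

**Lemma 6 (Static proofs yield foldings).**

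*(a) $W(\Gamma)$ is a folding in which all resources of $\bigcup_iD_i$ are exposed.*

*(b) The locations touched by the next guard, and the entries of any bundle it consumes, belong to $D_k$.*

*(c) A `fold` adds at most one member to $W(\Gamma)$. Other steps add none.*

*(d) For $I\in W(\Gamma)$, every read of $B(I)$ is an entry of $B(I)$.*

*Proof.* By Z2 and Lemma 1, the resources in $\bigcup_iD_i$ are valid and have disjoint footprints. Every node in a tree of parts has nonempty footprint, so their trees share no node. No node repeats within a tree, because height decreases along branches and different branches have disjoint footprints. Pure instances have no parts and only pure entries. This proves (a).

The guard has no checks, so (b) follows from Z5 and Z6. For a loop condition, note that consuming and producing the invariant introduces no resource outside $D_k$.

For (c), consider the cases of Z7. Frame entry, frame exit and a skipped loop produce only entries that were just consumed. An `unfold` produces entries of an existing member. A `fold` adds one instance, whose entries are in $D_k$ by (b). Writes affect only exposed locations, by (a) and (b). Thus Lemma 2 shows that the unfoldings of existing members do not change.

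It remains to check (d) when $I$ is folded. By Lemma 1(b), each read lies in the footprint of an entry. By (b), the read and that entry both belong to $D_k$. Distinct resources in $D_k$ have disjoint footprints, so the entry is the read itself. ∎

We use primes for notions interpreted in $\Pi'$. Matched states have the same heap and stack depth, and they agree on the variables used by $\Pi'$.

**Lemma 7 (Weakening preserves foldings).** *The set $W(\Gamma)$ is also a folding for the predicates of $\Pi'$. All resources of $\bigcup_iD_i$ remain exposed. Each member $I$ satisfies $\mathrm{fp}'(I)\subseteq\mathrm{fp}(I)$ and $w'(I)=1$.*

*Proof.* Weakening only drops subformulas. Hence $B'(I)$ is not `false`, its entries form a sublist of those of $B(I)$, and its reads form a subset of those of $B(I)$. Induction on height gives validity and the inclusion of footprints.

By Lemma 6(d), a read of $B'(I)$ is a location entry of $B(I)$. It therefore lies outside the footprints of the instance entries and is not a peek. It also follows that every part of $I$ in $\Pi'$ is a part of $I$ in $\Pi$. The remaining claims follow. ∎

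*Proof of Theorem 3.* Let $Z$ contain `hole()` and every instance that is pure for $\Pi'$ and has belonged to $W(\Gamma)$ at a matched state so far. By Lemma 2, such instances remain pure. Hence

$$W'(\Gamma)=W(\Gamma)\cup Z$$

is a folding for $\Pi'$ in which $D_k\cup Z$ is exposed.

For a frame $i$, let $j\ge i$ be maximal such that frames $i+1,\dots,j$ of $\Pi'$ were all entered by `keep`. Put $A'_i=\alpha'_i\cup\dots\cup\alpha'_j$. We prove by induction that $\Pi'$ reaches each matched state, and that every frame satisfies

$$\text{(I1)}\quad D'_i\subseteq D_i\cup Z,\qquad\qquad \text{(I2)}\quad \alpha_i\subseteq A'_i .$$

Both hold initially. Invariant (I1) is used only to control exclusion frames. When Definition 3 permits `skip` in place of holes, every exclusion frame is empty by Z6, and we drop (I1).

**Omitted statements.** A hole has no checks and leaves $D'_k=\{\mathtt{hole}()\}$. The omitted statement changes neither the heap nor the lower frames of $\Pi$. Since it does not allocate, it can only shrink $\alpha_k$. Both invariants are preserved. From now on, consider a step common to the two programs.

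**The checks pass.** The guard of $\Pi'$ evaluates a subset of the expressions evaluated by the guard of $\Pi$, in the same manner and with the same values. Its touched locations and consumed entries therefore belong to $D_k$, by Lemma 6(b). Its boolean checks are conjuncts that hold in $\Pi$. It contains no $\bot$, since $\Pi'$ is accepted.

By Lemma 7, the bundles in stages 1 and 2 are valid. Their footprints lie in $\alpha_k$, and $\alpha_k\subseteq\alpha'_k$ by (I2). Lemma 3 shows that the step succeeds.

**Preserving (I1).** Follow the operations of Z7 in both programs.

- Evaluation in $\Pi'$ adds only touched locations, which belong to $D_k$.
- Consuming a weakened specification removes all chunks of that frame in $\Pi'$.
- An unchanged formula has the same entries in both programs, and $\Pi$ removes only these. By Z4, an entry that survives in $\Pi'$ has empty footprint there. It is therefore in $Z$.
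- Production in $\Pi'$ adds a subset of the resources added in $\Pi$.
- Allocation, field assignment and folding add the same resources in both programs.

Thus (I1) holds after the step, and also at the point where $\Theta$ is computed.

**Preserving (I2).** Allocation adds the same locations on both sides. The remaining cases change the stack. In each, let $F\subseteq\alpha_k$ be the footprint transferred by $\Pi$.

*Case 1: `give`.* The specification and all predicates reachable from it are unchanged. Both programs therefore move $F$ to the new frame. Each earlier $A'_i$ loses at most $F$, and each earlier $\alpha_i$ is disjoint from $F$ after the step.

*Case 2: `keep`.* By (I1) and Lemma 7, the exclusion frame is contained in the footprint of the chunks that $\Pi$ retains. By Z2, that footprint is disjoint from $F$. The new frame of $\Pi'$ therefore receives all of $F$. The sets $A'_i$ for $i\le k$ are unchanged.

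*Case 3: `return`.* The frame was entered by `give`. For a method this follows from balance, and for a loop the entry and exit specifications coincide. No $A'_i$ with $i<k$ includes the popped frame. Both programs add $F$ to the frame below.

*Case 4: `merge`.* Program $\Pi'$ returns $\alpha'_k\supseteq F$ to the frame below, and no $A'_i$ with $i<k$ shrinks.

This completes the induction.

**Time.** Assign the folding $W'(\Gamma)$ to every request issued from the matched state $\Gamma$. We have shown that all entries and reads of these requests lie in $D_k\cup Z$, including those of $B_\Theta$. They are exposed, so the requests are served and have weight 1. This gives a schedule.

For consecutive matched states,

$$W'(\Gamma_2)\setminus W'(\Gamma_1)\subseteq W(\Gamma_2)\setminus W(\Gamma_1).$$

By Lemmas 6(c) and 7, the schedule costs at most $T+1$, where the extra unit is for `hole()`. There are $O(T)$ requests, so Theorem 2 gives the bound. ∎

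## Appendix E: Segments

*Proof of Theorem 4.* Every read made in one recursive step of a segment predicate is a location entry of the corresponding cell. Flattening therefore preserves validity and footprints. Lemmas 2, 4 and 5 do not use a bound on bundle size, so they apply to flat bundles. It remains to process many cells at once.

**Representation.** Partition the cached cells into *chains*, in which each cell is linked to its successor. Store each chain in a balanced tree. Cutting a link, joining two chains, and finding a cell's chain or a chain's last cell each take $O(\log N)$ time.

The cells of a cached segment form one chain with one parent pointer. A chain without a parent occupies at most one item of $L$. Evicting a segment appends its chain to $L$. Before evicting a cell, we cut its links and append the remnants of its chain to $L$.

To handle a miss on a segment $K$ with end point $y$, mark $K$ pending as before. Start with an empty *held* chain, which is outside $L$, and let $c$ be the first cell. Repeat the following while the first argument of $c$ is not $y$.

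1. If $c$ is not cached, call `take(c)` to obtain a chain of one cell.
2. Otherwise, abort unless the root above $c$ is available. Evict the proper ancestors of $c$ and cut any link into $c$. If the parent of the location $y.f$ is a cell $z$ with first argument $y$, and $z$ lies in the chain of $c$, cut the link into $z$. Remove the chain of $c$ from $L$.
3. Join the chain just obtained to the held chain. Let $c$ be the successor of its last cell.

Finally, test $e_0$ and add $K$ to the cache with the held chain as its parts.

A cell of this predicate with first argument $y$ has $y.f$ as a part, so at most one such cell is cached. The chain obtained in step 2 therefore consists of the next entries of the flat bundle. Removing it has the same effect as taking those entries one at a time. If the flat bundle is `false`, the procedure cannot return. Each iteration removes an available location, so the loop itself cannot run forever. This proves exactness.

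**Part (a).** Fix a flat schedule. Every link made during request $t$ joins consecutive cells of a missed segment. By Lemma 5 it is a link of $W_t$. We show that no link cut during this request is a link of $W_t$.

*Case 1: a link of an evicted cell.* That cell is not in $W_t$, by Lemma 5.

*Case 2: the link $(b,c)$ into the current cell.* In $W_t$, the cell $c$ is a part of $K$ only. Its predecessor in $K$, if any, is in the held chain. The cell $b$ is available, so it is not that predecessor.

*Case 3: the link $(b,z)$.* The cell $b$ is the last cell of $K$ and is a part of no other member of $W_t$. No link of $W_t$ leaves it.

A link is therefore made at most once in each maximal interval during which the schedule contains it. Together with the charging argument of Theorem 2, this bounds the number of links made plus the weight of the misses by $G$.

Every iteration after the first in a given miss makes a link. The accounting in Theorem 2 now applies, with $O(\log N)$ time for each elementary operation.

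**Part (b).** Repeat the proof of Theorem 3, defining $W(\Gamma)$ through flat bundles. Segments have no reads and cells read only their own location entries, so Lemmas 6(d) and 7 still hold. Only the count in Lemma 6(c) changes.

Folding a segment adds that instance, at most one cell and at most one link. Unfolding a segment adds at most its tail instance. Any other single step adds at most one member and no link.

Across a regrouping call, the only new members are the $O(1)$ segments in its postcondition. Consider a link $(b,c)$ in one of them. The cell $b$ belonged to a segment in the precondition, and $c$ is its successor. Unless $b$ was last in that segment, the link already existed. So the call adds $O(1)$ links.

The schedule costs $O(T_0)$, and there are $O(T_0)$ requests of weight 1. Part (a) completes the proof. ∎

## Appendix F: Lower bounds

*Proof of Theorem 5.* Let $m$ be a power of two. Allocate objects $o(c,i)$ for $0\le c\le m$ and $1\le i\le m$. Given permutations $\pi_1,\dots,\pi_m$, set

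$$o(c-1,i).\mathtt{next}=o(c,\pi_c(i)).$$

The last column points to `null`. Initially all permutations are the identity.

There are $m$ rounds. In round $j$, where $0\le j<m$, let $c$ be one plus the $(\log m)$-bit reversal of $j$. Replace $\pi_c$ by an independent uniform permutation, using $m$ writes. Then, for each $i$, check

$$\mathtt{seg}\big(o(0,i),\,o(c,s(i))\big),\qquad s=\pi_c\circ\dots\circ\pi_1 .$$

There are $N=\Theta(m^2)$ requests, all satisfied. Any other target in column $c$ would make the check fail.

**The schedule.** During a round's writes, keep each path folded from column $0$ to column $c-1$, and from column $c$ to `null`. During its checks, extend the first segment to column $c$. The first such folding costs $O(m^2)$. Every later change adds $O(m)$ members and links. The total cost is $O(N)$.

**Information needed.** By averaging, we may fix the monitor's random bits. Treat the heap as part of its memory, and let $Q$ be the total number of memory probes.

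Place a complete binary tree over the rounds. Consider a node whose halves each contain $h$ rounds. By bit reversal, the columns $a_i$ updated in the left half and the columns $b_i$ updated in the right half interleave:

$$a_1<b_1<a_2<\dots<a_h<b_h .$$

Condition on all permutations chosen outside the left half. The correct targets in the right half determine $\pi_{a_1}$, then $\pi_{a_2}$, and so on. They therefore have entropy $h\log(m!)$.

**An encoding.** Let $U$ and $V$ be the sets of addresses probed in the two halves, and put $X=U\cap V$. The encoder and decoder share an independent sequence of uniformly random sets of addresses.

The encoder sends the addresses in $X$, their contents at the end of the left half, and the machine registers at that time. It also sends the index of the first shared set $S$ that contains $U\setminus V$ and avoids $V\setminus U$. A random set has this property with probability at least $2^{-|U|-|V|}$. With self-delimiting codes, the expected message length is

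$$O\big((\mathbb E|X|+1)\log m+\mathbb E|U|+\mathbb E|V|\big).$$

The decoder reconstructs the memory before the left half and installs the transmitted contents and registers. It simulates the right half in parallel for every choice of check targets in the prescribed columns. It discards a simulation as soon as that simulation probes $S\setminus X$.

The correct simulation is never discarded. A surviving simulation never probes $U\setminus X$, so it is a true execution from the memory at the end of the left half. By exactness, it can complete only if all its targets are correct. The decoder thus recovers the targets, and the expected message length is at least $h\log(m!)$.

**Summation.** An address in $X$ determines two consecutive probes of that address, one in each half. This pair is counted at only one node, so $\sum|X|\le Q$. Each probe is counted at most once per level in $\sum(|U|+|V|)$, so that sum is at most $Q\log m$. Finally, $\sum h=(m/2)\log m$. Hence

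$$\tfrac m2\log m\cdot\log(m!)\le O(\log m)\,(\mathbb E Q+m).$$

It follows that $\mathbb EQ=\Omega(m^2\log m)=\Omega(N\log N)$. ∎

*Proof of Theorem 6.* Given a graph, build two directed graphs with layers $0,\dots,r$. Each layer has one node for every $r$-tuple of vertices.

In the first graph, an arc into layer $i$ replaces coordinate $i$ of a tuple. In the second, it replaces coordinate $r+1-i$. In both, the arc is present when the old tuple and the new vertex form an $(r+1)$-clique. Identify the two copies of layer $0$, and likewise the two copies of layer $r$. The result is acyclic and can be built in $O(n^{r+1})$ time.

Within either copy, a path is determined by its endpoints, because each coordinate changes at most once. Two distinct paths from a source $\bar s$ to a common node must therefore end at a tuple $\bar t$ in layer $r$, with one path in each copy.

Either path shows that $\bar s$ and $\bar t$ are cliques. The first shows that $t_i$ is adjacent to $s_j$ for $j\ge i$, and the second shows this for $j\le i$. Together they give a $2r$-clique. Conversely, any $2r$-clique gives both paths.

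Represent each node and each arc by an object. A node's field `l` is `null`. Its field `r` starts a list of its outgoing arcs, linked through their `r` fields. An arc's field `l` points to its target.

In an acyclic heap, `tree(x)` holds exactly when no object is reachable from $x$ by two distinct paths. This follows by induction, since the predicate requires valid subtrees with disjoint sets of objects. Hence all sources satisfy `tree` if and only if the input graph has no $2r$-clique.

Build this heap and check every source, using $N=O(n^{r+1})$ requests. Run the monitor for three times its promised expected time bound. Report a clique unless it completes every request. If a clique exists, it never completes them. Otherwise it completes them with probability at least $2/3$, by Markov's inequality. The total time is $O(n^{c(r+1)})$. ∎
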